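# Cyclic Monotonicity versus Accuracy for Stopped Duality Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first iterate of Moudafi's duality algorithm for the proximal mapping of $\phi\circ B^*$, $\|B\|\le 1$, is itself a proximal mapping of the data. We determine how much of this property is compatible with convergence, for linear schemes that call the proximal mapping of $\phi$ $n$ times and whose coefficients depend neither on $\phi$ nor on the data. If the output is always a proximal mapping, the worst-case error, relative to the norm of a multiplier, is at least $1/3$ for every $n$. If the output is only required to be the resolvent of an $m$-cyclically monotone operator, $m\ge3$, the best worst-case error is $n^{-2/m}$ up to absolute constants, and an explicit duality algorithm attains this order. For a fixed positive error below $1/3$, the least worst-case asymmetry of the Jacobian of the output is of order $1/\log n$.

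**AMS subject classification:** Primary, 47H05, 65K10; Secondary, 49M29, 90C25, 94A08.

**Keywords.** Duality algorithm, proximal mapping, cyclic monotonicity, fractional powers, lower bounds.

## 1 Introduction and preliminaries

In [15], A. Moudafi extended the duality algorithm of Bermúdez and Moreno [5] to the inclusion $g\in A(u)+BT(B^*u)$. Here $V,E$ are real Hilbert spaces, $B:E\to V$ is bounded and linear, and $A,T$ are maximal monotone. His motives included the evaluation of the resolvent of $BTB^*$ and image denoising. Both correspond to $A=I$, which is the case considered here:

$$g=u+By,\qquad y\in T(B^*u). \tag{1.1}$$

The algorithm then reads

$$u_k=g-By_k,\qquad y_{k+1}=T_\lambda(B^*u_k+\lambda y_k), \tag{1.2}$$

where $T_\lambda$ is the Yosida approximate of $T$. We normalize $\|B\|\le1$. If (1.1) is solvable and $\lambda>1/2$, then $u_k\to u$. When $T=\partial\phi$, with $\phi$ proper, convex and lower semicontinuous, the limit is $\operatorname{prox}_{\phi\circ B^*}(g)$.

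For $y_0=0$ and $\lambda=1$, the first iterate is

$$u_1=g-BT_1(B^*g). \tag{1.3}$$

For a Parseval frame and the $\ell_1$ norm this is frame shrinkage [18]. It is known that (1.3) is a proximal mapping of $g$ when $T=\partial\phi$; see [9], [12], and [10] for a version with general frames. So the algorithm starts with a proximal mapping and ends with another one. The property is lost in between. If $H_1,H_2$ are the Jacobians of $T_1$ at the first two points of evaluation, the Jacobian of $u_2$ contains the term $BH_2(I-B^*B)H_1B^*$, which is not symmetric in general.

This leads to our question: *can the algorithm be modified so that its output is still a proximal mapping after $n$ steps and becomes accurate as $n$ grows? If not, how close can one come?*

The question matters whenever a stopped algorithm serves as a denoiser inside another method, because a denoiser with a nonsymmetric Jacobian is not the proximal mapping of any penalty [11], [16]. Accelerated methods reach an error $O(1/n)$ [4], [7], but come with no structural guarantee on the output. Stopped schemes have been studied through Lipschitz bounds [8], [14] and warm starts [13]. We know of no earlier result relating their accuracy to their distance from proximal mappings.

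We consider the following class, in the spirit of the resolvent splittings of [17].

**Definition 1.1** *A linear scheme with $n$ calls is given by numbers $\lambda_k>0$ and continuous functions $a_k,c_{kj},d_k:[0,1]\to\mathbb R$, independent of $T$, $B$ and $g$. It computes, for $k=1,\dots,n$,*

$$z_k=a_k(B^*B)B^*g+\sum_{j<k}c_{kj}(B^*B)y_j,\qquad y_k=T_{\lambda_k}(z_k),$$

*and returns $U(g)=g-B\sum_k d_k(B^*B)y_k$.*

Only the calls to $T$ are counted. With zero initialization and parameters fixed in advance, the class contains:

i) algorithm (1.2), also with variable $\lambda$, and any average of its iterates;

ii) inertial dual methods such as [4], and primal-dual methods such as [7] with primal starting point $g$;

iii) split Bregman and Douglas–Rachford methods [18], with exact linear solves and the same primal starting point.

We measure the error in two ways. The first is

$$\|U(g)-u\|\le\kappa\|y\|\quad\text{whenever }(u,y)\text{ solves (1.1)}. \tag{1.4}$$

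The second is a bound on a gap function:

$$\langle g-U(g)-By,\;U(g)-u\rangle\ge-\varepsilon\|y\|^2\quad\text{for all }g,u\in V,\ y\in T(B^*u). \tag{1.5}$$

Taking a solution of (1.1) in (1.5) gives (1.4) with $\kappa=\sqrt\varepsilon$.

We show that, in this class, the first question has a negative answer. A scheme that always returns a proximal mapping has $\kappa\ge1/3$, and it cannot improve on the constant $\varepsilon=1/4$ of the single step (1.3). The second question has a sharp answer in terms of $m$-cyclic monotonicity, which interpolates between monotone operators and subdifferentials [2]. For $m\ge3$ the best $\kappa$ lies between $n^{-2/m}/100$ and $2n^{-2/m}$. The exponent reflects the link between phase and slope for causal filters, familiar from Bode's work [6]. Our upper bound rests on results of Asplund [1] and Kato [19].

Throughout, $J^T_\lambda=(I+\lambda T)^{-1}$ and $T_\lambda=(I-J_\lambda^T)/\lambda$, so that $y=T_\lambda(z)$ if and only if $y\in T(z-\lambda y)$. We refer to [3] for standard facts on monotone operators. An operator $T$ is *$m$-cyclically monotone* if

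$$\sum_{l=1}^m\langle y^l,x^l-x^{l+1}\rangle\ge0\qquad\text{whenever }y^l\in T(x^l),\ x^{m+1}=x^1 .$$

This property passes to sums, to inverses and to smaller $m$. In particular, if $U=J_1^M$ with $M$ $m$-cyclically monotone, then $I-U=(I+M^{-1})^{-1}$ is $m$-cyclically monotone. By Rockafellar's theorem, a maximal monotone operator is a subdifferential if and only if it is $m$-cyclically monotone for every $m$.

For $m\ge3$, let $\Sigma_m=\{0\}\cup\{\omega\in\mathbb C:|\arg\omega|\le\pi/m\}$. We call a bounded linear operator $R$ *$m$-sectorial* if $\langle R\xi,\xi\rangle\in\Sigma_m$ for every $\xi$ in the complexified space. Asplund's theorem [1] states that $R$ is $m$-cyclically monotone if and only if it is $m$-sectorial.

## 2 The main results

Fix $m\ge3$ and $n\ge1$, and set

$$\nu=\frac2m,\qquad\theta=\frac\pi{2n},\qquad\mu=\sin^2\theta,\qquad w_k=\sin\theta\,\sin((2k-1)\theta)\quad(1\le k\le n).$$

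The weights $w_k$ are positive and sum to $\sin^2(n\theta)=1$. Define lower triangular $n\times n$ matrices $F$ and $D$ by

$$F_{kk}=D_{kk}=\frac\mu{w_k},\qquad F_{kj}=\frac{2\mu}{w_k}\cos(2(k-j)\theta)\quad(j<k),\qquad D_{k,k-1}=-\frac\mu{w_k},$$

the other entries of $D$ being zero. Let $P=F^\nu$ and $Q=D^\nu$, where

$$X^\nu=\frac{\sin\pi\nu}{\pi}\int_0^\infty t^{\nu-1}X(t+X)^{-1}\,dt. \tag{2.1}$$

Both $P$ and $Q$ are real and lower triangular, and they have the same diagonal $\lambda_k=(\mu/w_k)^\nu$. We propose the scheme

$$\begin{cases}u_k=g-B\sum_{j<k}(P_{kj}-Q_{kj})y_j,\\[2pt] y_k=T_{\lambda_k}\big(B^*u_k-\sum_{j<k}Q_{kj}y_j\big),\end{cases}\qquad U(g)=g-B\bar y,\quad\bar y=\sum_{k=1}^nw_ky_k. \tag{2.2}$$

It is a linear scheme with $n$ calls, and it uses $n$ products with each of $B$ and $B^*$. For $n=1$ it reduces to (1.3). For $n=2$ it gives $y_1=T_1(B^*g)$, $y_2=T_1(B^*g+\nu(I-B^*B)y_1)$ and $\bar y=(y_1+y_2)/2$.

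We equip $\mathbb R^n$ with the scalar product $\langle a,b\rangle_w=\sum w_ka_kb_k$. Let $\mathbf 1=(1,\dots,1)$, and let $\Gamma a=\langle a,\mathbf 1\rangle_w\mathbf 1$ be the orthogonal projection onto the constants.

**Lemma 2.1** *The matrices $Q$ and $P-\Gamma$ are $m$-sectorial for $\langle\cdot,\cdot\rangle_w$. Moreover $(P-\Gamma)\mathbf 1=0$ and $\langle Q\mathbf 1,\mathbf 1\rangle_w\le4n^{-4/m}$.*

**Proof.** For $a\in\mathbb R^n$, with $a_0=0$, we have

$$\langle Fa,a\rangle_w=\mu\Big|\sum_ka_ke^{2ik\theta}\Big|^2\ge0,\qquad\langle Da,a\rangle_w=\mu\sum_k(a_k-a_{k-1})a_k\ge0 .$$

So $F$ and $D$ are accretive. By Kato's theorem [19], their powers of order $\nu$ are $m$-sectorial. We recall the argument. For $X=F$ or $D$ the spectrum is positive, so the ray of integration in (2.1) can be turned to $t=\pm is$. This gives

$$e^{\pm i(1-\nu)\pi/2}X^\nu=\frac{\sin\pi\nu}\pi\int_0^\infty s^{\nu-1}\big(\pm i+s(X\pm is)^{-1}\big)\,ds ,$$

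and the integrand is accretive.

Next, the identity $1+2\sum_{l=1}^{k-1}\cos(2l\theta)=w_k/\mu$ gives $F\mathbf 1=\mathbf 1$. Together with $w_{n+1-k}=w_k$, it also gives $F^\dagger\mathbf 1=\mathbf 1$, where $\dagger$ denotes the adjoint for $\langle\cdot,\cdot\rangle_w$. Hence $P\mathbf 1=P^\dagger\mathbf 1=\mathbf 1$. It follows that $P-\Gamma=(I-\Gamma)P(I-\Gamma)$, which is $m$-sectorial and vanishes on $\mathbf 1$.

Finally, let $t>0$ and $b=t(t+D)^{-1}\mathbf 1$. Then $b_k=(tw_k+\mu b_{k-1})/(tw_k+\mu)$ with $b_0=0$, so $0\le b_k\le1$. Since $D(t+D)^{-1}\mathbf 1=\mathbf 1-b=t^{-1}Db$ and $\langle Db,\mathbf 1\rangle_w=\mu b_n$, we get

$$\langle D(t+D)^{-1}\mathbf 1,\mathbf 1\rangle_w\le\min(1,\mu/t).$$

Using (2.1) and $\sin\pi\nu\le\pi\min(\nu,1-\nu)$, we obtain

$$\langle Q\mathbf 1,\mathbf 1\rangle_w\le\frac{\sin\pi\nu}{\pi\nu(1-\nu)}\,\mu^\nu\le2\Big(\frac\pi{2n}\Big)^{4/m}\le4n^{-4/m}.\qquad\blacksquare$$

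We can now state the first main result.

**Theorem 2.1** *Let $m\ge3$, $n\ge1$ and $\|B\|\le1$. Let $T$ be maximal monotone and let $U$ be given by (2.2).*

*(a) Inequality (1.5) holds with $\varepsilon=4n^{-4/m}$. Hence (1.4) holds with $\kappa=2n^{-2/m}$.*

*(b) If $T$ is $m$-cyclically monotone, for instance a subdifferential, then $U=J_1^M$ for a maximal monotone and $m$-cyclically monotone operator $M$ on $V$.*

*(c) Under the assumption of (b), $\|U'(g)-U'(g)^*\|\le\tan\frac\pi{2m}$ wherever $U$ is differentiable.*

**Proof.** Equip $E^n$ with the scalar product $\langle Y,Z\rangle_w=\sum w_k\langle y_k,z_k\rangle$, and define

$$R=Q\otimes(I-B^*B)+(P-\Gamma)\otimes B^*B .$$

If $X$ is an $m$-sectorial matrix and $S$ is a positive self-adjoint operator on $E$, then $X\otimes S$ is $m$-sectorial. To see this, expand the vectors $S^{1/2}y_k$ in an orthonormal basis. By Lemma 2.1 and Asplund's theorem, $R$ is therefore $m$-cyclically monotone.

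Let $Y=(y_1,\dots,y_n)$ be generated by (2.2). Since $P_{kk}=Q_{kk}=\lambda_k$, the second line of (2.2) says that $y_k\in T(x_k)$, where

$$x_k=B^*g-\sum_{j\le k}\big(Q_{kj}(I-B^*B)+P_{kj}B^*B\big)y_j .$$

As $B^*g=B^*U(g)+B^*B\bar y$, this can be rewritten as

$$B^*U(g)=x_k+(RY)_k,\qquad y_k\in T(x_k)\qquad(1\le k\le n). \tag{2.3}$$

(a) Let $y\in T(B^*u)$ and $Z=(y,\dots,y)$. By (2.3) and the monotonicity of $T$,

$$\begin{aligned}\langle g-U(g)-By,U(g)-u\rangle&=\sum_kw_k\langle y_k-y,B^*U(g)-B^*u\rangle\\&=\sum_kw_k\langle y_k-y,x_k-B^*u\rangle+\langle RY,Y-Z\rangle_w\\&\ge\langle RY,Y-Z\rangle_w .\end{aligned}$$

The 3-cyclic monotonicity of $R$ on the cycle $(Y,Z,0)$ gives $\langle RY,Y-Z\rangle_w\ge-\langle RZ,Z\rangle_w$. By Lemma 2.1,

$$\langle RZ,Z\rangle_w=\langle Q\mathbf 1,\mathbf 1\rangle_w\big(\|y\|^2-\|By\|^2\big)\le4n^{-4/m}\|y\|^2 .$$

(b) Let $M$ be the operator with graph $\{(U(g),g-U(g)):g\in V\}$. Take data $g^1,\dots,g^m$, indexed cyclically, and mark the corresponding quantities with a superscript $l$. By (2.3),

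$$\sum_l\langle U(g^l),B\bar y^l-B\bar y^{l+1}\rangle=\sum_kw_k\sum_l\langle x_k^l,y_k^l-y_k^{l+1}\rangle+\sum_l\langle RY^l,Y^l-Y^{l+1}\rangle_w\ge0, \tag{2.4}$$

because $T^{-1}$ and $R$ are $m$-cyclically monotone. Thus $M^{-1}$, and hence $M$, is $m$-cyclically monotone. Since $I+M$ is onto, $M$ is maximal by Minty's theorem, and $U=J_1^M$.

(c) Let $L=U'(g)$. The left-hand side of (2.4) is unchanged if $U(g^l)$ is replaced by $U(g^l)-U(g)$. Take $g^l=g+th^l$, divide by $t^2$ and let $t\to0$. We find that $(I-L)^*L$ is $m$-cyclically monotone. So $\omega=\langle L\xi,\xi-L\xi\rangle$ belongs to $\Sigma_m$ for every complex $\xi$. Now

$$\|\xi\|^2=\|L\xi\|^2+\|\xi-L\xi\|^2+2\operatorname{Re}\omega\ge2(|\omega|+\operatorname{Re}\omega),$$

and therefore

$$|\operatorname{Im}\langle L\xi,\xi\rangle|=|\operatorname{Im}\omega|\le\tan\tfrac\pi{2m}\,(|\omega|+\operatorname{Re}\omega)\le\tfrac12\tan\tfrac\pi{2m}\,\|\xi\|^2 .$$

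The left-hand side is the absolute value of the quadratic form of the self-adjoint operator $(L-L^*)/2i$, which proves (c). $\blacksquare$

We turn to lower bounds. A *test problem* is a pair $(B,\partial\phi)$ with $\dim E\le6$, $BB^*=I$, and $\phi$ proper, convex and lower semicontinuous.

When $BB^*=I$, the operator $\Pi=B^*B$ is an orthogonal projection, and every linear scheme takes the form

$$z_k=a_kB^*g+\sum_{j<k}\big(c_{kj}\Pi+c'_{kj}(I-\Pi)\big)y_j,\qquad y_k=T_{\lambda_k}(z_k),\qquad U(g)=g-B\sum_kd_ky_k . \tag{2.5}$$

Here $a_k,c_{kj},d_k$ now denote the values of the coefficient functions at $1$, and $c'_{kj}$ is the value of $c_{kj}$ at $0$.

We say that call $k$ *repeats* call $j<k$ if, for $B=(1,0):\mathbb R^2\to\mathbb R$, the relation

$$z_k=z_j+(\lambda_k-\lambda_j)y_j \tag{2.6}$$

is an identity in the independent variables $g,y_1,\dots,y_{k-1}$. This amounts to a list of relations between the coefficients, so (2.6) then holds for every $B$ with $BB^*=I$. It forces $y_k=y_j$. A repeated call can thus be deleted without changing $U$ on test problems.

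The next lemma shows that one convex function can present unrelated Hessians to the different calls.

**Lemma 2.2** *Assume that no call in (2.5) repeats another. Let $B_0:E_0\to V_0$ be a linear map between Euclidean spaces with $B_0B_0^*=I$, and let $G_1,\dots,G_n$ be symmetric positive definite operators on $E_0$. Let $L$ be the linear map $g\mapsto B_0\sum d_ky_k$ obtained from (2.5), with $B=B_0$, by replacing $T_{\lambda_k}$ with $G_k(I+\lambda_kG_k)^{-1}$.*

*Then there exist $B:E_0\times\mathbb R^2\to V_0\times\mathbb R$ with $BB^*=I$, a proper convex lower semicontinuous $\phi$, and $s_0\in\mathbb R$ such that, for $T=\partial\phi$,*

$$(I-U)(g,s)=(Lg,h(s))\quad\text{near }(0,s_0),$$

*with $h$ smooth.*

**Proof.** We first run the scheme in $\mathbb R^2$, with $B'=(1,0)$, a datum $s\in\mathbb R$ and $T=\nabla\psi$, where $\psi$ is smooth and strongly convex. We claim that $s$ and $\psi$ can be chosen so that the points $p_k=z_k-\lambda_ky_k$ are pairwise distinct.

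Suppose that $p_1,\dots,p_{k-1}$ are distinct. Fix smooth compactly supported functions $\chi_j$ with disjoint supports and equal to $1$ near $p_j$. Given $(\tilde s,\tilde y_1,\dots,\tilde y_{k-1})$ close to $(s,y_1,\dots,y_{k-1})$, compute $\tilde z_j$ from the first formula in (2.5), put $\tilde p_j=\tilde z_j-\lambda_j\tilde y_j$, and set

$$\tilde\psi(p)=\psi(p)+\sum_{j<k}\chi_j(p)\langle\tilde y_j-\nabla\psi(\tilde p_j),p\rangle .$$

This function is still strongly convex, and $\nabla\tilde\psi(\tilde p_j)=\tilde y_j$. Hence the run for $(\tilde s,\tilde\psi)$ begins with $\tilde y_1,\dots,\tilde y_{k-1}$, and $\tilde p_1,\dots,\tilde p_{k-1}$ are distinct. An equality $\tilde p_k=\tilde p_j$ would imply (2.6), which is a nontrivial linear equation in $(\tilde s,\tilde y_1,\dots,\tilde y_{k-1})$. Finitely many proper subspaces do not cover an open set, so the claim follows by induction.

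Let $s_0$ and $\psi$ be given by the claim. Take cutoff functions $0\le\chi_k\le1$ as above for $p_1,\dots,p_n$, and put $G(p)=I+\sum_k\chi_k(p)(G_k-I)$. Define $B=B_0\times B'$ and

$$\phi(x,p)=\psi(p)+\tfrac12\langle G(p)x,x\rangle\quad\text{if }\|x\|\le\eta,\qquad\phi(x,p)=+\infty\quad\text{otherwise}.$$

The operators $G(p)$ are uniformly positive definite and have bounded first and second derivatives. On $\{\|x\|\le\eta\}$, the Hessian of the smooth expression differs from $\operatorname{diag}(G(p),\nabla^2\psi(p))$ by $O(\eta)$, uniformly in $p$. So $\phi$ is convex for small $\eta>0$.

Near $(0,p_k)$ we have $\phi(x,p)=\psi(p)+\frac12\langle G_kx,x\rangle$. By induction on $k$, for $(g,s)$ near $(0,s_0)$ the run of the scheme splits into the linear run that defines $L$ and the smooth run for $(s,\psi)$. $\blacksquare$

We also need to control a sectorial polynomial up to the boundary of the disc.

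**Lemma 2.3** *Let $m\ge3$, $n\ge1$ and $\nu=2/m$. Let $q$ be a real polynomial of degree at most $n$ such that $q(\zeta)\in\Sigma_m$ for $|\zeta|=1$. Then*

$$e^{-3}(12n)^{-\nu}q(0)\le q(1)\le1.1\,(12n)^\nu q(0).$$

**Proof.** We may assume that $q$ has degree $d\ge1$. By the maximum principle, $q$ maps the open unit disc into the interior of $\Sigma_m$. So $q>0$ on $[0,1)$, and its zeros $\zeta_1,\dots,\zeta_d$ satisfy $|\zeta_j|\ge1$. The function $q^{1/\nu}$ has positive real part, and the Schwarz–Pick lemma gives

$$\Big|\frac{q'(t)}{q(t)}\Big|\le\frac{2\nu}{1-t^2}\qquad(0\le t<1). \tag{2.7}$$

Put $\rho=1/(6n)$ and $r=1-\rho$. Integrating (2.7), we obtain $(12n)^{-\nu}\le q(r)/q(0)\le(12n)^\nu$.

It remains to compare $q(1)$ with $q(r)$. Set

$$\alpha_j=\rho\,\frac{|\zeta_j|^2-r}{|\zeta_j-r|^2}>0,\qquad\gamma_j=\frac\rho{|\zeta_j-r|}\le1 .$$

The identity $|\zeta-r|^2=r|\zeta-1|^2+\rho(|\zeta|^2-r)$ and the triangle inequality give

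$$1-\alpha_j=r\,\frac{|\zeta_j-1|^2}{|\zeta_j-r|^2}\ge r(1-\gamma_j)^2,\qquad\frac{q(1)^2}{q(r)^2}=r^{-d}\prod_j(1-\alpha_j). \tag{2.8}$$

Since $r^d\ge5/6$, we have $q(1)\le1.1\,q(r)$.

On the other hand, (2.7) implies

$$\sum_j(\alpha_j+r\gamma_j^2)=\rho\sum_j\operatorname{Re}\frac{\zeta_j+r}{\zeta_j-r}=\rho\Big(d-2r\frac{q'(r)}{q(r)}\Big)\le\frac16+\frac{4\nu r}{1+r}\le\frac32 .$$

If some $\alpha_j$ exceeded $0.97$, then (2.8) and $r\ge5/6$ would give $\gamma_j>0.81$, and so $\alpha_j+r\gamma_j^2>3/2$. Hence $\alpha_j\le0.97$ for all $j$. On $[0,0.97]$ we have $1-\alpha\ge e^{-4\alpha}$. Thus $\prod(1-\alpha_j)\ge e^{-6}$, and (2.8) yields $q(1)\ge e^{-3}q(r)$. $\blacksquare$

**Theorem 2.2** *Consider a linear scheme with $n$ calls that satisfies (1.4) with a constant $\kappa$ on all test problems.*

*(a) Let $m\ge3$. If $I-U$ is $m$-cyclically monotone on all test problems, then $\kappa\ge n^{-2/m}/100$.*

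*(b) If $\|U'(g)-U'(g)^*\|\le\delta$ on all test problems, at every point near which $U$ is smooth, then*

$$\delta\ge\frac{3(1-3\kappa)}{8(1+\log n)} .$$

*(c) If $U$ is a proximal mapping on all test problems, then $\kappa\ge1/3$, and (1.5) cannot hold on all test problems with $\varepsilon<1/4$. The one-call scheme (1.3) satisfies (1.5) with $\varepsilon=1/4$.*

**Proof.** We first delete the repeated calls; the bounds for fewer calls imply those stated. The idea is to build two polynomials with the same value at $0$, which accuracy forces to differ at $1$.

Fix $\sigma\in(0,1)$ and put $\tau=\sqrt{1-\sigma^2}$. Regard $E_0=\mathbb C^2$ as a real Euclidean space. For $|\zeta|=1$, let

$$v_k=(\sigma,\tau\zeta^{-k}),\qquad G_k=t\,v_kv_k^*+t^{-1}I\quad(t>0).$$

We apply Lemma 2.2 in two cases:

- Case 0: $B_0=(1,0):\mathbb C^2\to\mathbb C$, with test vector $e=1$.
- Case 1: $B_0=I$ on $\mathbb C^2$, with test vector $e=(1,0)$.

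The lemma produces test problems. So the resulting map $L$ is $m$-cyclically monotone under the assumption of (a), and satisfies $\|L-L^*\|\le\delta$ under that of (b). Both properties survive the limit $t\to\infty$, in which $G_k(I+\lambda_kG_k)^{-1}\to\lambda_k^{-1}v_kv_k^*$.

In this limit $L$ is complex linear. For the datum $e$ we have $y_k=\xi_kv_k$, where in Case 0

$$\lambda_k\xi_k=a_k\sigma+\sum_{j<k}\big(c_{kj}\sigma^2+c'_{kj}\tau^2\zeta^{k-j}\big)\xi_j . \tag{2.9}$$

In Case 1 the same recursion holds with $c'_{kj}$ replaced by $c_{kj}$. In both cases the Hermitian product $\langle Le,e\rangle$ equals $\sigma\sum d_k\xi_k$. By (2.9), this is a real polynomial in $\zeta$ of degree at most $n-1$. We call it $q_0$ in Case 0 and $q_1$ in Case 1. The two recursions coincide at $\zeta=0$, so

$$q_0(0)=q_1(0). \tag{2.10}$$

At $\zeta=1$, the recursions describe actual runs of the scheme in $E=\mathbb R^2$. There $\phi$ is the indicator function of the line orthogonal to $v=(\sigma,\tau)$, for which $T_\lambda=\lambda^{-1}vv^*$.

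In Case 0 the solution of (1.1) is $u=0$, $y=v/\sigma$, while $U(e)=1-q_0(1)$. In Case 1 it is $u=e-\sigma v$, $y=\sigma v$, while $U(e)=e-\sigma^{-1}q_1(1)v$. Hence (1.4) gives

$$q_0(1)\ge1-\kappa/\sigma,\qquad q_1(1)\le\sigma^2(1+\kappa). \tag{2.11}$$

(a) Apply the $m$-cyclic monotonicity of $L$ to the cycles $(\omega^le)_{l=1}^m$, where $\omega=\exp(\pm2\pi i/m)$. We get $\operatorname{Re}\big((1-\bar\omega)q_i(\zeta)\big)\ge0$ for both signs. This means that $q_i(\zeta)\in\Sigma_m$ for $|\zeta|=1$ and $i=0,1$.

We may assume $0<\kappa<1/2$, and we choose $\sigma=2\kappa$. By (2.11), Lemma 2.3 and (2.10),

$$\tfrac12\le q_0(1)\le1.1\,(12n)^\nu q_1(0)\le1.1\,e^3(12n)^{2\nu}q_1(1)\le6.6\,e^3(12n)^{2\nu}\kappa^2 ,$$

where $e^3$ denotes $\exp(3)$. Since $13.2\,e^3\,12^{4/3}<10^4$, the assertion follows.

(b) We have $|\operatorname{Im}q_i|\le\delta/2$ on the unit circle. As $q_i$ has real coefficients,

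$$q_i(1)-q_i(0)=\frac1\pi\int_{-\pi}^\pi\operatorname{Im}q_i(\exp(\mathrm i t))\sum_{k=1}^{n-1}\sin kt\;dt .$$

The sum is bounded in absolute value by $\min(n,\pi/|t|)$. Therefore

$$|q_i(1)-q_i(0)|\le\delta(1+\log n). \tag{2.12}$$

Take $\sigma=1/2$. Then (2.10), (2.11) and (2.12) give

$$\tfrac34(1-3\kappa)\le q_0(1)-q_1(1)\le2\delta(1+\log n).$$

(c) A proximal mapping is a gradient, so (b) applies with $\delta=0$ and gives $\kappa\ge1/3$. Moreover, by (2.10) and (2.12), $q_0(1)$ and $q_1(1)$ have a common value $q$ for each $\sigma$.

Suppose that (1.5) holds with some $\varepsilon>0$. In Case 1, take $g=e$, $u=e-\sigma v$ and $y=0$. This gives $q(\sigma^2-q)\ge0$, so $0\le q\le\sigma^2<1$.

In Case 0, take $g=1$, $u=0$ and $y=tv$. This gives $(q-t\sigma)(1-q)\ge-\varepsilon t^2$ for all real $t$. The choice $t=\sigma(1-q)/(2\varepsilon)$ yields $4\varepsilon q\ge\sigma^2(1-q)$. Hence $4\varepsilon\ge1-\sigma^2$, and we let $\sigma\to0$.

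Finally, for (1.3), relation (2.3) holds with $n=1$ and $R=I-B^*B$. This operator is self-adjoint and $0\le R\le I$, so $\langle Ry_1,y_1-y\rangle\ge-\frac14\|y\|^2$. The first computation in the proof of Theorem 2.1(a) then gives (1.5) with $\varepsilon=1/4$. $\blacksquare$

The two theorems combine as follows. Both statements refer to all problems with $\|B\|\le1$ and $T=\partial\phi$.

**Corollary 2.1** *(a) Let $\kappa(n,m)$ be the infimum of the constants in (1.4) over the linear schemes with $n$ calls whose output is always the resolvent of an $m$-cyclically monotone operator. For all $n\ge1$ and $m\ge3$,*

$$\tfrac1{100}\,n^{-2/m}\le\kappa(n,m)\le2\,n^{-2/m}.$$

*In particular, $\kappa(n,m_n)\to0$ if and only if $m_n=o(\log n)$.*

*(b) Fix $0<\kappa<1/3$. Among the linear schemes with $n$ calls that satisfy (1.4), the infimum of the worst-case values of $\|U'(g)-U'(g)^*\|$ is of exact order $1/\log n$ as $n\to\infty$.*

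**Proof.** Only the upper bound in (b) needs a comment. For large $n$, apply Theorem 2.1 with $m=\lfloor2\log n/\log(2/\kappa)\rfloor\ge3$. Then $2n^{-2/m}\le\kappa$, and $\tan\frac\pi{2m}=O(1/\log n)$. $\blacksquare$

## 3 Application to discrete image denoising

Let $g\in\mathbb R^N$ be a noisy image. Let $B^*$ be a discrete gradient or the analysis operator of a frame, scaled so that $\|B\|\le1$. As in [15], we consider

$$\min_{u\in\mathbb R^N}\ \Phi(u)=\tfrac12\|u-g\|^2+\phi(B^*u),\qquad\phi(x)=\sum_j\beta_j\|\mathbf x_j\|_2, \tag{3.1}$$

where $\beta_j\ge0$ and the $\mathbf x_j$ are disjoint blocks covering the coordinates of $x$. Blocks of size one correspond to soft shrinkage, and larger blocks to coupled shrinkage.

The function $\phi$ is the support function of $C=\{y:\|\mathbf y_j\|_2\le\beta_j\text{ for all }j\}$, and $T_\lambda(z)=\operatorname{proj}_C(z/\lambda)$. So (2.2) becomes

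$$\begin{cases}u_k=g-B\sum_{j<k}(P_{kj}-Q_{kj})y_j,\\[2pt]y_k=\operatorname{proj}_C\Big(\lambda_k^{-1}\big(B^*u_k-\sum_{j<k}Q_{kj}y_j\big)\Big),\end{cases}\qquad U(g)=g-B\bar y. \tag{3.2}$$

The matrices $P$ and $Q$ depend only on $m$ and $n$, and can be computed once. Compared with (1.2), the extra cost is the storage of $n$ dual vectors and $O(n^2)$ vector additions.

By Theorem 2.1, the denoiser $U$ is exactly the resolvent of an $m$-cyclically monotone operator, for every $n$ and every image size. In particular it is firmly nonexpansive. It is thus differentiable almost everywhere, and its Jacobian satisfies $\|U'-U'^*\|\le\tan\frac\pi{2m}$.

Its accuracy can be certified without knowing a multiplier. The dual of (3.1) is to maximize

$$\Psi(y)=\tfrac12\|g\|^2-\tfrac12\|g-By\|^2\quad\text{over }y\in C.$$

The point $\bar y$ belongs to $C$, and $U(g)=g-B\bar y$ gives

$$\Phi(U(g))-\Psi(\bar y)=\max_{y\in C}\langle y-\bar y,B^*U(g)\rangle .$$

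Since $\partial\phi(0)=C$, we may take $u=0$ and any $y\in C$ in (1.5). We obtain, for every image $g$,

$$\Phi(U(g))-\min\Phi\le\Phi(U(g))-\Psi(\bar y)\le4n^{-4/m}\sum_j\beta_j^2 .$$

**Remark 3.1** *Theorem 2.2 concerns schemes whose coefficients are fixed in advance and which keep their structure for every convex $\phi$. It does not cover steps chosen from the data, nor a scheme that keeps its structure only for one penalty, such as the $\ell_1$ norm. We have not tried to optimize the constants $2$ and $1/100$.*
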